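# Dynamic Redundancy and the Minimum Blocking Probability of Edge Computing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge system with $N$ workers can speed up a job by running independent replicas of it, but must send a job to the cloud when no worker is free. We study the minimum blocking probability $P^*$ over all policies that choose the replication factor when the job arrives. Let $s$ be the number of workers in excess of the offered load. For exponential service and $0\le s=o(N)$, we determine $\log P^*$ up to a factor $1+o(1)$. When also $s\gg\log N$, we obtain $P^*=e^{-(C_*+o(1))s}$ for an explicit $C_*\in(0.46,0.53)$, while every fixed replication factor has an exponent of at most about $s^2/2N+\frac12\log N$. The optimal exponent is attained with vanishing mean computing time. For shifted exponential service with shift $\Delta$, arrival rate $\lambda$ and $1\le s\le N/4$, the exponent is of order $s^2/(s+\lambda\Delta)$, up to an additive $O(\log N)$. Finally, for every positive service time with finite mean and unbounded support, and every fixed load that some fixed factor carries below capacity, dynamic replication blocks exponentially fewer jobs in $N$ than the best fixed factor.

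## I. Introduction

An edge site serves nearby users with a limited pool of workers whose speeds are hard to predict. Running several replicas of a job and keeping the first result protects against slow workers. However, the replicas occupy workers that the next job may need, and a job that finds no worker must travel to the cloud.

Peng and Soljanin [1] modeled this situation as a loss system in which every job has the same replication factor $m$. They showed that computing time is smallest at $m=N$, whereas for shifted exponential service blocking is smallest at $m=1$. In that setting redundancy buys speed at the price of blocking, and the Erlang formula without replication is the best one can do. Dimensioning then follows the square-root staffing rule [2].

We ask how small the blocking probability can be when $m$ is chosen job by job. It can be far below the Erlang value, even when replication adds no capacity. The reason is that the time of an idle worker is lost, while a replica uses that time to finish a job early. A system that is nearly full of a few heavily replicated jobs has little work left. If it then switches to single copies, each departure frees several workers and each arrival takes only one. A small reserve of idle workers is therefore very hard to exhaust.

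Earlier work on replication has mostly concerned throughput, stability and delay [3], [4], [5]. The closest model is that of Ghanbarian et al. [6], [7], who study loss systems in which a job's number of servers is chosen on arrival. They give policies with vanishing blocking and asymptotically optimal execution time. Kaufman [8] approximated blocking under given state-dependent resource requirements, and Hassin and Ravner [9] optimized a static split of capacity among ordered servers. Idle reserves are classical in trunk reservation [10], and reserves of logarithmic size govern the regret of overloaded multiclass systems [11], [12]. To our knowledge, the minimum blocking probability under replication has not been determined before.

Our proofs borrow three ideas: the separation between a fast idle-capacity process and a slow occupancy process [13], max-weight control [14], and exponential drift bounds [15].

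The contributions are the following.

1. For exponential service in heavy traffic, we find the optimal blocking exponent with its sharp constant. The lower bound on blocking covers all history-dependent policies, and the matching policy also has vanishing computing time.
2. For shifted exponential service at loads of at least $3/4$, we find the order of the exponent up to $O(\log N)$, uniformly in the shift. Factors $1$ and $2$ suffice to attain it.
3. For positive service times with finite mean and unbounded support, including Pareto, we show that fixed factors are exponentially suboptimal at every fixed load that one of them carries below capacity.
4. We deduce a sharp cloud-time threshold for exponential service and a staffing rule for shifted exponential service.

Section II gives the model, and Section III states the problem and defines the exponent. Section IV proves the three theorems. Section V treats the average system time and the number of workers, and Section VI concludes.

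## II. System Model

### A. System Architecture

There are $N$ workers, one controller and no waiting room. The system starts empty. When a job arrives, the controller either blocks it or starts it on some number $m\ge1$ of idle workers. These workers are held until the first replica finishes, and then all of them are released.

### B. Job Arrival and Service Time

Arrivals are Poisson with rate $\lambda$. The service times of all replicas are independent copies of a random variable $X>0$ with finite mean and tail $\bar F$. A job with $m$ replicas thus lasts $X_{1:m}$, the minimum of $m$ copies of $X$. The *offered load* is $A=\lambda\mathbb E[X]$, and the number of *spare workers* is $s=N-A$.

For shifted exponential service we choose the time unit so that $X=\Delta+\mathrm{Exp}(1)$. Exponential service is the case $\Delta=0$. Logarithms are natural unless a base is shown.

### C. Redundancy Policies

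A *policy* may use the observed history and private randomness, but not future arrivals or unrevealed service times. The *fixed* policy of [1] gives $m$ workers to every job whenever it can.

We describe our policies through a *ledger*. It lists all running jobs and possibly some dummy entries, whose lifetimes the controller simulates. Let $y$ be $N$ minus the total size of the entries; $y$ may be negative. An arrival entered with size $m$ is really run if $m\le y$. Otherwise it is blocked and its entry is a dummy. This is feasible because at least $y$ workers are really idle. The ledger itself evolves as if workers were unlimited.

### D. Performance Metrics

Let $Z(t)$ count the jobs blocked by time $t$. The job-blocking probability is
$$P_b=\limsup_{t\to\infty}\frac{\mathbb E[Z(t)]}{\lambda t}.$$
The job-computing time $\mathbb E[T_{\rm job}]$ is the upper limit of the expected total duration of the jobs admitted by time $t$, divided by their expected number. With mean cloud time $T_{\rm cl}$, the average system time of [1] is
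$$\mathbb E[T_{\rm sys}]=(1-P_b)\,\mathbb E[T_{\rm job}]+P_b\,T_{\rm cl}.\tag{1}$$

## III. Problem Statement and Formulas

### A. Problem Statement

We seek $P^*$, the infimum of $P_b$ over all policies. The following notation refers to the real system in lower bounds on $P_b$, and to the ledger in upper bounds.

| Symbol | Meaning |
|---|---|
| $n_m$ | number of jobs of size $m$ |
| $K=\sum_m n_m$, $\ k=K/N$ | number of jobs, and jobs per worker |
| $y=N-\sum_m mn_m$ | number of idle workers |

The *drift* of a process is its conditional expected rate of change.

### B. Formulas of Performance Metrics

The fixed policy has
$$P_b(m)=\mathrm{Er}\big(\lfloor N/m\rfloor,\lambda\mathbb E[X_{1:m}]\big),\qquad \mathrm{Er}(n,a)=\frac{a^n/n!}{\sum_{j\le n}a^j/j!}.$$
For shifted exponential service this is minimized at $m=1$ [1, Theorem 1]. For $0\le s\le N/4$, Stirling's formula gives
$$\log\frac1{P_b(1)}=\frac{s^2}{2N}\big(1+O(s/N)\big)+\frac12\log N+O(1).\tag{2}$$

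We now define the exponent that replaces (2). A *profile* is a finitely supported probability vector $x=(x_1,x_2,\dots)$. Here $x_m$ represents the fraction of busy workers that serve jobs of size $m$. Put
$$\kappa(x)=\sum_m\frac{x_m}{m},\qquad \Lambda_x(t)=e^{t}-2+\sum_m x_me^{-mt}.$$
We have $\Lambda_x(0)=0$, $\Lambda_x''\ge1$ on $[0,\infty)$, and $\Lambda_x(\log2)>0$. Hence the largest zero $\theta_x$ lies in $[0,\log 2)$, and
$$\Lambda_x<0\ \text{ on }(0,\theta_x),\qquad \Lambda_x(\theta_x+t)\ge t^2/2\quad(t\ge0).\tag{3}$$
Informally, if arrivals receive one worker each, a reserve of $y$ idle workers is exhausted with probability about $e^{-\theta_xy}$.

For $0\le k\le1$, define
$$\theta(k)=\sup\{\theta_x:\kappa(x)\ge k\},\qquad J(k)=\int_0^k\frac{dr}{\theta(r)},\qquad C_*=\int_0^1e^{-J(k)}dk .$$
The function $\theta$ is nonincreasing. Placing mass $k$ on size $1$ and the rest on a size tending to infinity shows that
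$$(\log 2)\sqrt{1-k}\le\log\big(1+\sqrt{1-k}\big)\le\theta(k)\le\log2 .$$
Integrating the two outer bounds gives $0.46<C_*<0.53$.

Finally, let
$$\mathcal E(s,\ell)=\ell+\int_0^1\Big(s-\frac{\ell}{\theta(k)}\Big)^+e^{-J(k)}dk=\max_{0\le b\le1}\Big\{\ell e^{-J(b)}+s\int_0^be^{-J(k)}dk\Big\}.\tag{4}$$
The two forms agree because the expression in braces has derivative $(s-\ell/\theta(b))e^{-J(b)}$ almost everywhere, and $s-\ell/\theta(b)$ is nonincreasing. The function $\mathcal E$ is continuous, homogeneous of degree one, and at least $\max\{\ell,C_*s\}$.

## IV. Job-Blocking Probability

### A. Exponential Service Time

**Theorem 1.** *Let the service time be $\mathrm{Exp}(1)$, and let $N\to\infty$ with $s=N-\lambda\ge0$ and $s/N\to0$. Then*
$$\log\frac1{P^*}=(1+o(1))\,\mathcal E(s,\log N).$$
*In particular, $\log(1/P^*)\sim C_*s$ if $s/\log N\to\infty$, and $P^*=N^{-1+o(1)}$ if $s\le\log_2N$. The optimal exponent is attained by policies with $\mathbb E[T_{\rm job}]\to0$.*

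Put $\ell=\log N$ and $D=s+\ell$. Then $D\to\infty$, $D=o(N)$ and $N\le e^D$. By passing to subsequences, we may assume that $s/D\to\sigma$ and $\ell/D\to\tau$, where $\sigma+\tau=1$. The theorem follows from Lemmas 1 and 2 by letting $\varepsilon$ in Lemma 2 tend to zero slowly.

In the proofs of the two lemmas, $c$ and $C$ denote positive constants that do not depend on $N$ or on the state. All $o(\cdot)$ terms are uniform over the states considered.

**Lemma 1.** $\ \limsup D^{-1}\log(1/P^*)\le\mathcal E(\sigma,\tau)$.

*Proof.* We construct a bounded function $h$ of the state such that $h+Z$ has a sufficiently large drift under every policy.

Fix $0<\eta<1/4$ and set $\theta(k)=\log2$ for $k<0$. Let
$$\vartheta(k)=\eta+\frac1\eta\int_{k-\eta}^k\theta(r)\,dr\qquad(k\le1),$$
and keep $\vartheta$ constant beyond $1$. This function is Lipschitz and nonincreasing, and $\theta+\eta\le\vartheta\le1$. For $k\le1$, define
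$$v(k)=\int_k^1\Big(\sigma+2\eta-\frac{\tau}{\vartheta(r)}\Big)^+\exp\Big(-\int_k^r\frac{dt}{\vartheta(t)}\Big)dr .$$
Monotonicity of $\vartheta$ gives $0\le v(k)\le v(0)\le2$ on $[0,1]$. Moreover, $v$ is continuously differentiable, and
$$v'\le\frac{v+\tau}{\vartheta}-\sigma-2\eta.\tag{5}$$
Set
$$\varphi_K=\tfrac14e^{-Dv(K/N)},\qquad G=e^{-\vartheta(k)y},\qquad h=\sum_{j=0}^{K-1}\varphi_j+\tfrac14G .$$

At an arrival, the increment of $h+Z$ is at least
$$\varphi_K+\tfrac14\big(e^{-\vartheta(k+1/N)(y-1)}-G\big).$$
If the job is admitted, this holds because $m\ge1$. If it is blocked, the increment is $1$, while the displayed quantity is at most $(1+e)/4<1$.

Jobs of size $m$ leave at total rate $mn_m$. So the drift of $h+Z$ is at least $\Gamma_1+\Gamma_2/4$, where
$$\Gamma_1=\lambda\varphi_K-(N-y)\varphi_{K-1}=\varphi_K\big[(1+o(1))\,y-D(\sigma+v'(k)+o(1))\big],$$
$$\Gamma_2=\lambda\big(e^{-\vartheta(k+1/N)(y-1)}-G\big)+\sum_m mn_m\big(e^{-\vartheta(k-1/N)(y+m)}-G\big).$$

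We first estimate $\Gamma_2$. If $y>4D/\eta$, then
$$\Gamma_2\ge-2NG\ge-2e^{-3D}=-o(\varphi_K).$$
If $y\le4D/\eta$, then $y=o(N)$. The profile $x_m=mn_m/(N-y)$ has $\kappa(x)\ge k$, so $\vartheta(k)\ge\theta_x+\eta$. Since $\vartheta\ge\eta$, changing $k$ by $1/N$ changes $e^{-\vartheta(k)m}$ by $O(1/N)$, uniformly in $m$. Thus (3) gives
$$\Gamma_2=NG\big(\Lambda_x(\vartheta(k))+o(1)\big)\ge\eta^2NG/4 .$$

Now let $y_0=D\big((v(k)+\tau)/\vartheta(k)-\eta\big)$, which is at most $3D/\eta$.

- If $y\ge y_0$, then (5) gives $\Gamma_1\ge(\eta-o(1))D\varphi_K$, while $\Gamma_2\ge-o(\varphi_K)$.
- If $y<y_0$, then $NG\ge\varphi_Ke^{(\eta^2-o(1))D}$, while $\Gamma_1\ge-CD\varphi_K$.

For large $N$, the drift of $h+Z$ is therefore at least $\varphi_K\ge\frac14e^{-Dv(0)}$ in every state. Since $h$ is bounded for each $N$, every policy has
$$P_b\ge\frac{e^{-Dv(0)}}{4N}.$$
The upper limit in the lemma is thus at most $\tau+v(0)$. As $\eta\to0$, we have $\vartheta\to\theta$ almost everywhere, and $\tau+v(0)\to\mathcal E(\sigma,\tau)$ by dominated convergence. ∎

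### B. Job-Blocking Probability Optimization Algorithm

The matching policy steers the ledger toward a target profile and a target idle reserve, both determined by the current number of jobs.

**Lemma 2.** *For every $\varepsilon>0$ and all large $N$, some policy has $\log(1/P_b)\ge(\mathcal E(\sigma,\tau)-\varepsilon)D$ and $\mathbb E[T_{\rm job}]\le\varepsilon$.*

*Proof.* It suffices to treat the case $\sigma\log2>\tau$. Indeed, otherwise $\mathcal E(\sigma,\tau)=\tau$, and $s\le2\ell$ for large $N$. We then block each job independently with probability $(2\ell-s)/\lambda\le N^{-1+o(1)}$. The remaining stream has $2\ell$ spare workers, so it falls under the main case, and $\mathcal E(2\ell,\ell)\ge\ell$.

Fix a continuity point $b\in(0,1)$ of $\theta$ with $\sigma\theta(b)>\tau$, and put
$$E_b=\tau e^{-J(b)}+\sigma\int_0^be^{-J(k)}dk .$$
By (4), the supremum of $E_b$ over such $b$ is $\mathcal E(\sigma,\tau)$.

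For small $\eta>0$, let $a=3\eta<b$ and $I=[\eta,b+\eta]$. In this proof we set
$$\vartheta(k)=\frac{1-\eta}{\eta}\int_{k+\eta}^{k+2\eta}\theta(r)\,dr\qquad(k\in I).$$
This function is Lipschitz and nonincreasing. For small $\eta$ it satisfies $0<\vartheta(k)<\theta(k+\eta)$ and $\sigma\vartheta(b)>\tau$.

*Step 1: target profiles.* We claim that there are $M$ and a smooth family of profiles $x(k)$ on $\{1,\dots,M\}$ such that
$$\kappa(x(k))=k,\qquad \min_{m\le M}x_m(k)\ge c,\qquad\Lambda_{x(k)}(\vartheta(k))\le-c\qquad(k\in I).\tag{6}$$

By (3), each $k\in I$ has a profile with $\kappa(x)>k$ and $\Lambda_x(\vartheta(k))<0$. Both inequalities persist in a neighborhood of $k$, and both are affine in $x$. A finite smooth partition of unity therefore gives a smooth family satisfying them on all of $I$.

Choose $M>1/\eta$ larger than every size used. Mix in a small fixed amount of the uniform profile on $\{1,\dots,M\}$; by compactness, both inequalities survive. Finally, mix with the point mass at $M$, using the weight in $(0,1)$ that makes $\kappa=k$. This weight is smooth in $k$, and the mixing does not increase $\Lambda$. This proves (6).

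*Step 2: target reserve.* On $[a,b]$, let
$$U(k)=\tau\exp\Big(-\int_k^b\frac{dt}{\vartheta(t)}\Big)+\sigma\int_k^b\exp\Big(-\int_k^{k'}\frac{dt}{\vartheta(t)}\Big)dk' .$$
Then $U'=U/\vartheta-\sigma$, $U(b)=\tau$ and $U\le1$. Also, $U(a)\to E_b$ as $\eta\to0$. Substituting $\tau<\sigma\vartheta(k)$ in the first term and $1\le\vartheta(k)/\vartheta(k')$ in the second shows that $U<\sigma\vartheta$.

For a large constant $R$, define the Lipschitz functions
$$u(k)=\begin{cases}U(a)/\vartheta(a)+R(a-k),&k<a,\\ U(k)/\vartheta(k),&a\le k\le b,\\ \tau/\vartheta(k),&k>b,\end{cases}\qquad r(k)=R(k-b)^+,\qquad\beta=u-\sigma-r .$$
The target reserve will be $Du(k)$.

For large $R$, the function $\beta$ has a single zero $k_0$ in $I$. This zero lies in $(\eta,a)$, and $\beta$ is positive to its left and negative to its right. Put
$$w(k)=-(1-\eta)\int_{k_0}^k\beta(t)\,dt\ \ge0 ,$$
and take $R$ so large that $w\ge9$ at both ends of $I$. We have
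$$w+\vartheta u\ge E:=(1-\eta)U(a)\ \text{ on }I,\qquad \vartheta u=\tau\ \text{ wherever }r>0.\tag{7}$$
To check the inequality, note that $w=w(a)+(1-\eta)(U(a)-U)$ and $\vartheta u=U$ on $[a,b]$. To the left of $a$ we have $\vartheta u\ge U(a)$. To the right of $b$, $w$ increases and $\vartheta u$ is constant.

We extend $x,\vartheta,u,w$ slightly beyond $I$, keeping their smoothness.

*Step 3: the policy.* Define the deviation $d\in\mathbb R^M$ from the target by
$$d_m=n_m-\frac{Nx_m(k)}m-Du(k)\big(\mathbf 1\{m=1\}-\mathbf 1\{m=2\}\big).$$
Then $\sum_md_m=0$, and $z:=-\sum_m md_m$ equals $y-Du(k)$. With $|d|$ the Euclidean norm, let
$$\Psi=\sqrt{B^2+|d|^2}+3\sqrt{B^2+z^2},\qquad g_m=\frac{\partial\Psi}{\partial d_m}=\frac{d_m}{\sqrt{B^2+|d|^2}}-\frac{3mz}{\sqrt{B^2+z^2}} .$$
Let $\mathcal R=\{k\in I,\ \gamma\Psi\le9D\}$. The constants $B$ and $\gamma$ are chosen in Step 4.

> **Algorithm 1: Reserve Tracking**
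>
> 1. Start from a ledger of dummy entries with $K=\lfloor k_0N\rfloor$ and $|d|\le\sqrt M$, obtained by rounding the target.
> 2. While the ledger is in $\mathcal R$, block each arrival with probability $Dr(k)/N$, without entering it. Otherwise enter it with a size $m\le M$ that minimizes $g_m$.
> 3. When the ledger leaves $\mathcal R$, block all arrivals until every real job has finished. Then return to line 1.

If $z\le-B$, then $g_m-g_1\ge-2+3(m-1)/\sqrt2>0$ for $m\ge2$. So the algorithm does not replicate when the reserve is $B$ or more below its target.

*Step 4: drifts.* Let $\mathcal L$ denote the generator of the ledger in line 2. In $\mathcal R$ we have $|d|,|z|=O(D)=o(N)$. Hence entries arrive at rate $N(1+o(1))$, and entries of size $m$ leave at rate $N(x_m(k)+o(1))$.

Let $e_m$ be the $m$th unit vector and $q=(x_j'(k)/j)_{j\le M}$. An arrival of size $m$ changes $d$ by $e_m-q+o(1)$. A departure of size $m$ changes it by $-e_m+q+o(1)$. The gradient of $\Psi$ is bounded uniformly in $B$, and its Hessian is $O(1/B)$. The terms in $q$ cancel, and so
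$$\mathcal L\Psi=N\Big[\min_mg_m-\sum_mx_m(k)g_m+O(1/B)+o(1)\Big].$$

Suppose that $|d|\ge B$. Then
$$\sum_mg_md_m=\frac{|d|^2}{\sqrt{B^2+|d|^2}}+\frac{3z^2}{\sqrt{B^2+z^2}}\ge\frac{|d|}{\sqrt2}.$$
Since $\sum_md_m=0$, this forces $\max_m g_m-\min_m g_m\ge1/\sqrt{2M}$. By (6), we can fix $B$ so that $\mathcal L\Psi\le-cN$ whenever $|d|\ge B$.

The jumps of $\Psi$ are bounded, and $\Psi\le C$ when $|d|<B$. Hence, for a small fixed $\gamma>0$,
$$\mathcal Le^{\gamma\Psi}\le N\big(C-ce^{\gamma\Psi}\big).$$
The size of $\mathcal R$ affects only the $o(1)$ terms, so these choices of $B$ and $\gamma$ are not circular.

Define
$$H_0=e^{Dw(k)},\qquad H_1=H_0e^{\gamma\Psi},\qquad H_2=H_0e^{-\vartheta(k)z}.$$
Each jump multiplies $H_0$ by $1+o(1)$. It changes $z$ by $-m+o(1)$ at an arrival and by $m+o(1)$ at a departure, and it changes $\vartheta(k)$ by $O(1/N)$. When $z\le-B$, arrivals have size $1$, so
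$$\mathcal LH_2=NH_2\big(\Lambda_{x(k)}(\vartheta(k))+o(1)\big)\le-cNH_2 .$$
When $z>-B$, we have $H_2\le CH_0$ and $\mathcal LH_2\le CNH_0$. Therefore, throughout $\mathcal R$,
$$\mathcal LH_i\le N(CH_0-cH_i)\qquad(i=1,2).\tag{8}$$

Next, $K$ increases at rate $N-s-Dr+o(D)$ and decreases at rate $N-Du-z$. The difference is $D\beta+z+o(D)$. Since $w'$ is Lipschitz, a step of $K$ by $\pm1$ multiplies $H_0$ by
$$1\pm\frac{Dw'}N+\frac12\Big(\frac{Dw'}{N}\Big)^2+o\Big(\frac{D^2}{N^2}\Big).$$
Using $H_0\le H_1$ and $|z|H_0\le CH_1$, we obtain
$$\frac N{D^2}\mathcal LH_0=H_0\Big[w'\beta+w'^2+\frac{w'z}D+o(1)\Big]\le-\eta(1-\eta)\beta^2H_0+o(H_1).$$
Let $\zeta=\min\{\eta,w(a)/2\}>0$. On the set $\{w\ge\zeta\}$, the function $\beta^2$ is bounded away from zero. Thus
$$\frac N{D^2}\mathcal LH_0\le-cH_0+Ce^{\zeta D}+o(H_1).\tag{9}$$

Put $H=C_1NH_0/D^2+C_2(H_1+H_2)/N$, choosing first $C_2\ge1$ and then $C_1$ sufficiently large. By (8) and (9),
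$$\mathcal LH\le Ce^{\zeta D}-H_1-H_2\quad\text{on }\mathcal R.\tag{10}$$

*Step 5: performance.* Let $T$ be the exit time from $\mathcal R$. It has finite mean, because $\mathcal R$ is finite and can be left by departures from every state.

Initially $H\le CN\le Ce^D$. At time $T$, either $w\ge9-o(1)$ or $\gamma\Psi>9D$. In both cases $H\ge H_1/N\ge e^{7D}$. Dynkin's formula and (10) give
$$e^{7D}+\mathbb E\int_0^T(H_1+H_2)\,dt\le Ce^D+Ce^{\zeta D}\,\mathbb E[T].$$
For large $N$, it follows that
$$\mathbb E[T]\ge e^{5D},\qquad\mathbb E\int_0^T(H_1+H_2)\,dt\le Ce^{\zeta D}\,\mathbb E[T].\tag{11}$$

By (7), an arrival in line 2 is blocked with probability at most
$$\frac{Dr(k)}N+\mathbf 1\{y<M\}\le e^{-(\tau-o(1))D}\mathbf 1\{k>b\}+e^{M}e^{-\vartheta(k)y}\le e^{-(E-o(1))D}(H_1+H_2).$$
Line 3 lasts at most $1+\log N$ on average. The cycles of the algorithm are independent and identically distributed, so the renewal-reward theorem and (11) give
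$$P_b\le e^{-(E-\zeta-o(1))D}+(1+\log N)e^{-5D}.$$

When $k>a$ we have $H_1\ge e^{Dw(a)}\ge e^{2\zeta D}$. By (11), the fraction of time spent with $k>a$ or in line 3 tends to zero. The mean number of real jobs is therefore at most $(a+o(1))N$. Little's law gives $\mathbb E[T_{\rm job}]\le3\eta+o(1)$.

Finally, $E-\zeta\to E_b$ as $\eta\to0$. Choosing $b$ and then $\eta$ completes the proof. ∎

For example, when $s=\sqrt N$, every fixed factor blocks a fraction $\Omega(N^{-1/2})$ of the jobs. Theorem 1 lowers this to $e^{-(C_*+o(1))\sqrt N}$ and makes jobs faster at the same time.

The constant $C_*$ measures the cost of committing workers to a job. If running replicas could be reassigned freely, the system could operate as an $M/M/1/N$ queue, whose exponent is $(1+o(1))s$ for $\log N\ll s\ll N$. Irrevocable decisions retain about half of that exponent.

### C. Shifted Exponential Service Time

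With a shift, every additional replica wastes $\Delta$ units of worker time. The next theorem shows how much of the gain remains.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let the service time be $\Delta+\mathrm{Exp}(1)$ with $\Delta\ge0$, and suppose that $1\le s\le N/4$. With $\Phi=s^2/(s+\lambda\Delta)$,*
$$c\,\Phi-C\log N\le\log\frac1{P^*}\le C\,\Phi+C\log N .$$
*The first inequality is attained by a policy that uses only factors $1$ and $2$.*

*Proof.* Write $\nu=\lambda\Delta$, so that $N=\lambda+\nu+s$.

*Lower bound on blocking.* Consider any policy. We may assume that $P_b\le1/N$, since otherwise there is nothing to prove.

Suppose first that $\nu\le s$, so that $s\le2\Phi$ and $\lambda\ge N/2$. An admitted job uses at least $1+\Delta$ units of worker time on average. Hence the long-run mean of $y$ is at most $s+AP_b\le s+1$. Since Poisson arrivals see time averages, at least half of them see $y\le j:=\lceil2s+2\rceil$.

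The departure intensity is at most $N\le2\lambda$. After such an arrival, the next $j$ events are therefore all arrivals with probability at least $3^{-j}$. In that case one of these $j+1$ consecutive jobs is blocked. Each blocked job is counted at most $j+1$ times, so $P_b\ge3^{-j}/(2j+2)$, as required.

Suppose now that $\nu>s$. Let $O(t)$ count the workers held at time $t$ by jobs that arrived before $t-\Delta$. This is also the departure intensity, so its long-run mean is at least $\lambda(1-P_b)\ge\lambda-1$.

The number $\Pi$ of arrivals in $(t-\Delta,t]$ is Poisson with mean $\nu$ and is independent of $O(t)$. None of these jobs can finish by time $t$, so at least $(\Pi+O(t)-N)^+$ of them are blocked. Averaging over $t$ and applying Jensen's inequality gives
$$\nu P_b\ge\mathbb E(\Pi-\nu-s-1)^+\ge\mathbb P(\Pi=j),\qquad j=\lceil\nu+s+2\rceil .$$
By Stirling's formula,
$$-\log\mathbb P(\Pi=j)\le\frac{(j-\nu)^2}{\nu}+1+\tfrac12\log j\le32\Phi+C\log N .$$
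This proves the second inequality of the theorem.

*Upper bound on blocking.* We may assume that $\Phi\ge100\log N$, so that $s\ge100$. If $s+\nu\ge10^{-6}N$, no replication is needed, because
$$P_b(1)\le\mathbb P(\mathrm{Poisson}(A)\ge N)\le e^{-s^2/2N}\le e^{-c\Phi}.$$

Otherwise $\lambda\ge N/2$ and $\Delta\le1$. Put $p=s/(64(s+\nu))$ and $W=p\lambda$. Then
$$1000s\le W\le N,\qquad W\Delta\le s/64,\qquad sW/N\ge\Phi/128 .$$

> **Algorithm 2: Threshold Duplication**
>
> Mark each arrival independently with probability $p$. Enter it with size $2$ if it is marked and $y>s/4$. Otherwise enter it with size $1$.

A job is blocked only if $y\le0$. It therefore suffices to prove that $\mathbb P(y(t)\le0)\le N^Ce^{-c\Phi}$ for each $t\ge3N+1$. Fix such a $t$, and let $t_0=t-3N$.

*A good event.* An entry leaves no later than its first-listed replica would. So $K$ is dominated by an infinite-server queue with offered load $A\le N$. A union bound over arrivals shows that $K\le2N$ throughout $[t_0-1,t]$, except with probability $N^Ce^{-N/3}$.

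Consider five counting processes: arrivals, marked arrivals, new entries of size $2$, departures, and departures of size $2$. While $K\le2N$, each has intensity at most $4N$. Let $\xi$ be any of the five compensated processes, stopped when $K$ first exceeds $2N$ in this window.

For $0<\gamma\le1$, the process $\exp(\pm\gamma\xi(t')-4N\gamma^2t')$ is a supermartingale. Hence, for fixed $t_1$, $0<\alpha\le4N$ and $\omega>0$,
$$\mathbb P\big(\exists\,t_2>t_1:\ |\xi(t_2)-\xi(t_1)|>\alpha(t_2-t_1)+\omega\big)\le2e^{-\alpha\omega/4N}.$$
Apply this with $(\alpha,\omega)=(s/200,W/800)$ and $(W/200,s/800)$, for $t_1$ in a grid of mesh $1/N$. An arbitrary interval is handled by starting from the grid point preceding it. Except with probability $N^Ce^{-c\Phi}$, we have $K\le2N$ and
$$|\xi(t_2)-\xi(t_1)|\le\tfrac1{200}\min\big\{s(t_2-t_1)+W,\ W(t_2-t_1)+s\big\}\tag{12}$$
for all five processes and all $t_0-1\le t_1\le t_2\le t$. We show that $y(t)>0$ on this event.

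Let $S$ be the total size of the entries younger than $\Delta$, and let $n_2'$ be the number of those entries that have size $2$. By (12), we have $n_2'\le s/32$ and $|S-\nu|\le s/16$ on $[t_0,t]$. The total departure intensity is $N-y-S$, and $n_2+y=N-K$. Thus
$$\begin{aligned}\operatorname{drift}(n_2)&=W\mathbf 1\{y>s/4\}-2n_2+2n_2',\\ \operatorname{drift}(n_2+y)&=s-y-(S-\nu),\\ \operatorname{drift}(y)&=s-y+2n_2-W\mathbf 1\{y>s/4\}+\epsilon,\qquad|\epsilon|\le s/8 .\end{aligned}$$
Each of these three processes differs from its integrated drift by at most four times the bound (12).

*(i) If $t_2\in[t_0+N,t]$ and $y(t_2)>s/2$, then $n_2(t_2)\ge W/8$.* Suppose not. Let $t_1\ge t_0$ be the earliest time such that $y>s/4$ throughout $[t_1,t_2]$.

On this interval, $n_2$ has drift at least $W/2$ whenever $n_2\le W/4$. If it ever exceeded $W/4$ there, its last downcrossing would give $n_2(t_2)\ge W/4-1-s/50>W/8$. So $n_2\le W/4$ throughout, and the drift of $y$ is at most $-W/4$. Hence
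$$y(t_2)\le y(t_1)-W(t_2-t_1)/5+s/50 .$$
Either $y(t_1)\le s/4+2$, or else $t_1=t_0$, $y(t_1)\le N$ and $t_2-t_1\ge N$. Both cases contradict $y(t_2)>s/2$.

*(ii) On $[t_0+2N,t]$ we have $n_2+y\ge W/16$.* By (i), after time $t_0+N$ the inequality $n_2+y<W/8$ implies $y\le s/2$. The drift of $n_2+y$ is then at least $7s/16$.

Suppose that $n_2+y<W/8$ at a time $t_2\ge t_0+2N$. Let $t_1\ge t_0+N$ be the earliest time from which this has held without interruption. Then
$$(n_2+y)(t_2)\ge(n_2+y)(t_1)+s(t_2-t_1)/4-W/50 .$$
Either $(n_2+y)(t_1)\ge W/8-1$, or else $(n_2+y)(t_1)\ge-N$ and $t_2-t_1\ge N$. Both cases give the claim.

*(iii) We have $y(t)>0$.* By (ii), after time $t_0+2N$ the drift of $y$ is at least $W/8$ whenever $y\le s/4$. If $y(t)\le s/4$, let $t_1\ge t_0+2N$ be the earliest time from which this has held without interruption. Then
$$y(t)\ge y(t_1)+W(t-t_1)/10-s/50 .$$
Either $y(t_1)\ge s/4-2$, or else $y(t_1)\ge-3N$ and $t-t_1=N$. In both cases $y(t)>0$. ∎

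Comparing with (2), dynamic replication replaces $N$ by $s+\lambda\Delta$ in the denominator of the exponent. The term $\lambda\Delta$ is the part of the load that replication cannot accelerate.

### D. Pareto and Other Service Times

A strict gain does not require memorylessness. The next theorem covers Pareto service with tail index above $1$, as well as Weibull, lognormal and all shifted exponential service times.

**Theorem 3.** *Let $X>0$ have finite mean and unbounded support, and let $\lambda=\lambda_0N$ with $\lambda_0>0$ fixed. Suppose that $\rho_m=\lambda_0m\,\mathbb E[X_{1:m}]<1$ for some $m$. For each such $m$ there is $c>0$ such that, for large $N$, a policy using only factors $m$ and $2m$ has*
$$P_b\le e^{-cN}P_b(m),\qquad\mathbb E[T_{\rm job}]\le\mathbb E[X_{1:m}].$$
*Moreover, $P^*\le e^{-c'N}\min_{1\le m\le N}P_b(m)$ for some $c'>0$ and all large $N$.*

*Proof.* Divide the workers into $n=\lfloor N/m\rfloor$ groups of size $m$, and measure the ledger in groups. Put $G=\bar F^m$, $\rho=\rho_m$, $z=1/\rho$ and $I(\rho)=\rho-1-\log\rho$. Since $\lambda\int_0^\infty G=\rho n+O(1)$, Stirling's formula gives
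$$P_b(m)\ge e^{-nI(\rho)-O(\log N)}.\tag{13}$$

Let
$$f(u)=(z^2-1)G(u)^2-(z-1)G(u).$$
Choose a positive integer $j$ with $(z+1)G(j)<1$. Since $G>0$ everywhere, $f<0$ on $[j,\infty)$. Also $f\le z^2$ everywhere. Set $\varepsilon=(z-1)G(j+2)/2$, and choose $j'\ge j$ with $(z-1)G(j')\le\varepsilon/2$.

Mark each arrival independently with a probability $p\le1/2$ to be chosen. Call the time slot $[i,i+1)$ *calm* if the preceding slot contained at most $(1+\varepsilon)(1-p)\lambda$ unmarked arrivals. A marked arrival in a calm slot is entered with two groups, and every other arrival with one. Each admitted job has at least $m$ replicas, which gives the bound on computing time.

Let $Q(t)$ be the number of groups in the ledger, and let $\chi$ be the indicator of calm times. Given the unmarked arrival times $t_i$, the marked arrivals form a Poisson process with known sizes. Hence
$$\mathbb E\big[z^{Q(t)}\mid(t_i)\big]=\prod_{t_i\le t}\big(1+(z-1)G(t-t_i)\big)\,\exp\Big(p\lambda\int_0^t\big[(z-1)G(u)+\chi(t-u)f(u)\big]du\Big).$$
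After normalization, the product is the density of a new law $\tilde{\mathbb P}$. Under this law the unmarked arrivals are Poisson, with intensity $(1-p)\lambda(1+(z-1)G(u))$ at time $t-u$. Therefore
$$\mathbb E\,z^{Q(t)}\le e^{n(1-\rho)+O(1)}\ \tilde{\mathbb E}\exp\Big(p\lambda\int_0^t\chi(t-u)f(u)\,du\Big).\tag{14}$$

Let $t\ge j'+3$, and consider the unmarked counts under $\tilde{\mathbb P}$.

- The predecessor of a slot meeting $[t-j,t]$ has mean count at least $(1+2\varepsilon)(1-p)\lambda$.
- The predecessor of a slot meeting $[t-j'-1,t-j']$ has mean count at most $(1+\varepsilon/2)(1-p)\lambda$.

By the Poisson Chernoff bound, except with probability $(j+3)e^{-c_1\lambda}$, no slot of the first kind is calm and every slot of the second kind is calm. Here $c_1>0$ depends only on $\varepsilon$.

Put $c_2=-\int_{j'}^{j'+1}f(u)\,du>0$. The last expectation in (14) is at most
$$e^{-c_2p\lambda}+(j+3)\,e^{-c_1\lambda+jz^2p\lambda}.$$
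For a sufficiently small fixed $p$, this is exponentially small in $N$. A job is blocked only if $Q\ge n-1$. Markov's inequality thus gives $P_b\le e^{-nI(\rho)-2cN}$ for some $c>0$. Together with (13), this proves the first claim.

For the second claim, we show that for large $N$ the best fixed factor lies in a fixed finite set on which $\rho_m<1$. We use
$$\frac1{\mathrm{Er}(n,a)}\le\sum_{i=0}^n(n/a)^i\le(1+n/a)^n .$$
If $\rho_m\ge1$, the first bound gives $P_b(m)\ge1/(N+1)$. For any $m$ and $\delta>0$ we have $\mathbb E[X_{1:m}]\ge\delta\bar F(\delta)^m$, so the second bound gives
$$\frac1N\log\frac1{P_b(m)}\le\frac1m\log\Big(1+\frac1{\lambda_0\delta}\Big)-\log\bar F(\delta).$$
The right side is arbitrarily small if $\delta$ is small and then $m$ is large. In contrast, a given factor with $\rho_m<1$ has the positive exponent $I(\rho_m)/m$. So only finitely many factors can be optimal for large $N$, and the first claim applies to each of them. ∎

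## V. Average System Time and Number of Workers

### A. Cloud Time

**Corollary 1.** *Assume the conditions of Theorem 1, and fix $\varepsilon>0$. The optimal average system time tends to $0$ if $\log T_{\rm cl}\le(1-\varepsilon)\mathcal E(s,\log N)$. It tends to infinity if $\log T_{\rm cl}\ge(1+\varepsilon)\mathcal E(s,\log N)$.*

*Proof.* In the first case, both terms of (1) vanish under the policies of Theorem 1. In the second case, $P^*T_{\rm cl}\to\infty$. ∎

By (2), the average system time of every fixed factor already diverges when $\log T_{\rm cl}\ge(1+\varepsilon)(s^2/2N+\frac12\log N)$.

### B. Number of Workers in the Edge System

**Corollary 2.** *There are absolute constants $c_0,C_0>0$ such that the following holds for shifted exponential service with $A\ge2$ and $C_0\log A\le L\le c_0A$. The smallest $N$ for which $P^*\le e^{-L}$ is*
$$N=A+\Theta\big(L+\sqrt{\lambda\Delta L}\big).$$

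*Proof.* Put $s_0=L+\sqrt{\lambda\Delta L}$, which is at most $2\sqrt{AL}$, and write $s=ts_0$. If $t\ge1$, then $\Phi\ge tL/2$. If $t\le1$, then $\Phi\le4tL$.

Apply Theorem 2 with $t$ a sufficiently large or sufficiently small absolute constant, rounding so that $N$ is an integer. The conditions on $L$ ensure that $1\le s\le N/4$ and that the logarithmic terms are a small fraction of $L$. Since $P^*$ is nonincreasing in $N$, the claim follows. ∎

With a fixed factor, (2) requires $N=A+\Theta(\sqrt{AL})$. Under dynamic replication, the square-root term applies only to the load $\lambda\Delta$ created by the shift. For exponential service, a polynomially small blocking probability needs only $O(\log A)$ spare workers.

## VI. Conclusion and Future Directions

Choosing the replication factor job by job turns redundancy into a means of reducing blocking. We found the sharp heavy-traffic exponent for exponential service and its order, up to logarithmic terms, for shifted exponential service at high load. At fixed loads below capacity, we proved an exponential gain for positive service times with finite mean and unbounded support. These results concern large systems with independent replicas. We have not optimized the constants in the algorithms or simulated them. Three questions remain open.

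*1) The exponent at a fixed load.* Theorem 3 shows that dynamic replication beats the best fixed exponent, but we do not know the optimal one, even for exponential service.

*2) The sharp constant with a shift.* Theorem 2 suggests a limit that depends on $\lambda\Delta/s$ and reduces to $C_*$ when this ratio vanishes.

*3) Coded redundancy.* An erasure-coded job releases its workers one at a time. This changes the function $\Lambda_x$, and it may change the optimal exponent.

## References

[1] P. Peng and E. Soljanin, "Redundancy management for fast service (rates) in edge computing systems," *IEEE/ACM Trans. Netw.*; arXiv:2303.00486.

[2] J. S. H. van Leeuwaarden, B. W. J. Mathijsen, and B. Zwart, "Economies-of-scale in resource sharing systems: Tutorial and partial review of the QED heavy-traffic regime," arXiv:1706.05397.

[3] Y. Kim, R. Righter, and R. Wolff, "Job replication on multiserver systems," *Adv. Appl. Probab.*, vol. 41, 2009.

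[4] G. Joshi, E. Soljanin, and G. Wornell, "Efficient replication of queued tasks for latency reduction in cloud systems," arXiv:1510.04731.

[5] Y. Raaijmakers and S. Borst, "Achievable stability in redundancy systems," arXiv:2008.03478.

[6] S. Ghanbarian, A. Mukhopadhyay, F. M. Guillemin, and R. R. Mazumdar, "On the performance of large loss systems with adaptive multiserver jobs," preprint, 2023.

[7] S. Ghanbarian, A. Mukhopadhyay, R. R. Mazumdar, and F. M. Guillemin, "On optimal server allocation for moldable jobs with concave speed-up," in *Proc. ACM MobiHoc*, 2024.

[8] J. S. Kaufman, "Blocking in a completely shared resource environment with state dependent resource and residency requirements," in *Proc. IEEE INFOCOM*, 1992.

[9] R. Hassin and L. Ravner, "Delay-minimizing capacity allocation in an infinite server queueing system," arXiv:1608.02753.

[10] P. J. Hunt and C. N. Laws, "Optimization via trunk reservation in single resource loss systems under heavy traffic," *Ann. Appl. Probab.*, vol. 7, pp. 1058–1079, 1997.

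[11] X. Xie, I. Gurvich, and S. Küçükyavuz, "Dynamic allocation of reusable resources: Logarithmic regret in overloaded networks," *Oper. Res.*, pp. 2097–2124, 2025.

[12] R. L. Bray, "The lookahead required to bound costs in the overloaded loss network is $\Theta(\log(N)/N)$," arXiv:2601.14538.

[13] P. J. Hunt and T. G. Kurtz, "Large loss networks," *Stochastic Process. Appl.*, vol. 53, 1994.

[14] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, vol. 37, 1992.

[15] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, 1982.
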